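# A Short Derivation of the $k$-Support and Cluster Norm Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** McDonald, Pontil and Stamos computed the box $\Theta$-norm and the proximity operator of its square, and showed that both can be evaluated in $\mathcal O(d\log d)$ time. We give a shorter proof. Completing a square reduces both computations to checking that an explicit vector maximizes a linear function, and this check is a comparison of signs. The argument needs no Lagrangian and no differentiation. It covers the $k$-support norm without a limit, and the cluster norm without von Neumann's theorems. We also prove that the indices in the formula for the norm exist and are unique, and we amend two points in the original statements.

## 1 Introduction

We consider the regularizer on $\mathbb R^d$ given by

$$
\|w\|_\Theta^2=\inf_{\theta\in\Theta}\sum_{i=1}^d\frac{w_i^2}{\theta_i},
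\qquad
\Theta=\Big\{\theta\in[a,b]^d:\ \sum_{i=1}^d\theta_i\le c\Big\},
\tag{1}
$$

where $0\le a<b$, $c\in[da,db]$ and $c>0$. When $a=0$ we read $0/0=0$ and $t/0=\infty$ for $t>0$. This is the *box $\Theta$-norm* of McDonald, Pontil and Stamos (2014), henceforth MPS. It includes the $k$-support norm of Argyriou et al. (2012). Applied to singular values, it gives the cluster norm of Jacob et al. (2008). The main result of MPS is the computation of this norm and of the proximity operator of its square in $\mathcal O(d\log d)$ time. It is stated as their Theorems 3.1, 3.2, 4.1 and 4.2, and we keep these numbers.

The proof in MPS sets aside the zero components, shows that the minimizer in (1) is ordered, forms a Lagrangian, and solves the resulting scalar problems by calculus. A second minimization gives the proximity operator. The $k$-support norm is reached by letting $a\to0$, and matrices are reached through the theory of orthogonally invariant norms. The extended version (McDonald et al., 2016) observes that the second minimization is a shifted copy of the first.

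The Lagrangian computation of the norm already appears in Jacob et al. (2008), and multiplier methods are the usual approach to allocation problems of this type (see Patriksson, 2008, and references therein). For the $k$-support norm, further derivations are due to Eriksson et al. (2015) and to Beck and Refael (2022), who obtain expected linear time. Closest to our approach is that of Argyriou et al. (2012). They verify the proximity operator in the $k$-support case by exhibiting a subgradient, which they first find by rearrangement and successive pooling of components.

In summary, this paper makes the following contributions:

- We obtain the norm and the proximity operator as the cases $\lambda=0$ and $\lambda>0$ of one verification, consisting of two inequalities. It uses no outside result and no ordering lemma, and it does not need a minimizer to be known to exist.
- We apply the same verification to the cluster norm, using only the singular value decomposition.
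- We determine exactly when the indices in the formula for the norm exist, and prove that they are then unique.

The formulas and the algorithm are those of MPS. The elementary tools are classical and are credited where they occur. Our contribution is their arrangement into a short, complete proof.

Section 2 contains the two inequalities. Sections 3 and 4 deduce the norm and the proximity operator, Section 5 treats matrices, and Section 6 concludes. The appendix records background facts and explains the two amendments.

## 2 Properties of the Norm

In this section, we show that it suffices to solve a linear problem over $\Theta$, and we then solve it. For $\lambda>0$, write $\operatorname{prox}_\lambda(w)$ for the proximity operator of $\frac\lambda2\|\cdot\|_\Theta^2$ at $w$, that is, the minimizer of

$$
F(z)=\|z-w\|_2^2+\lambda\|z\|_\Theta^2 .
$$

**Lemma 2.1.** *Let $u\in\mathbb R^d$, let $\theta\in\Theta$ maximize $\eta\mapsto\sum_i\eta_iu_i^2$ over $\Theta$, and set $x_i=\theta_iu_i$. Then $\|x\|_\Theta^2=\langle x,u\rangle$, and $\operatorname{prox}_\lambda(x+\lambda u)=x$ for every $\lambda>0$.*

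**Proof.** Let $z\in\mathbb R^d$ and $\eta\in\Theta$. Since $(z_i-\eta_iu_i)^2\ge0$, we have $z_i^2/\eta_i\ge 2z_iu_i-\eta_iu_i^2$, and by our convention this also holds when $\eta_i=0$. Hence

$$
\sum_i\frac{z_i^2}{\eta_i}\ \ge\ 2\langle z,u\rangle-\sum_i\eta_iu_i^2\ \ge\ 2\langle z,u\rangle-\langle x,u\rangle ,
\tag{2}
$$

with equality for $(z,\eta)=(x,\theta)$. Thus $\|x\|_\Theta^2=\langle x,u\rangle$ and $\|z\|_\Theta^2-\|x\|_\Theta^2\ge2\langle z-x,u\rangle$. For $w=x+\lambda u$ it follows that

$$
F(z)-F(x)=\|z-x\|_2^2+\lambda\big(\|z\|_\Theta^2-\|x\|_\Theta^2-2\langle z-x,u\rangle\big)\ \ge\ \|z-x\|_2^2 ,
\tag{3}
$$

so $x$ is the unique minimizer of $F$. ∎

Now fix $w\in\mathbb R^d$ and $\lambda\ge0$, and define

$$
\theta_i(\alpha)=\min\big\{b,\ \max\{a,\ \alpha|w_i|-\lambda\}\big\},
\qquad
S(\alpha)=\sum_i\theta_i(\alpha).
\tag{4}
$$

The function $S$ is continuous and nondecreasing. For large $\alpha$ it equals

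$$
c_w=nb+(d-n)a,
$$

where $n$ is the number of nonzero components of $w$. For small $\alpha>0$ it is at most $c$, since it equals $da$ there if $a>0$, while $S(0)=0<c$ if $a=0$. We can therefore choose $\alpha>0$ with

$$
S(\alpha)=\min\{c,c_w\}.
\tag{5}
$$

For any such $\alpha$ we put

$$
\theta=\theta(\alpha),\qquad u_i=\frac{w_i}{\theta_i+\lambda},\qquad x_i=\theta_iu_i .
\tag{6}
$$

The denominator can vanish only if $w_i=0$, and then $u_i=0$. By construction, $\theta\in\Theta$ and $w=x+\lambda u$.

**Lemma 2.2.** *The vector $\theta$ in (6) maximizes $\eta\mapsto\sum_i\eta_iu_i^2$ over $\Theta$.*

**Proof.** If $S(\alpha)=c_w$, then $\theta_i=b$ whenever $u_i\ne0$, and the claim is clear. Otherwise $S(\alpha)=c$. Let $\eta\in\Theta$.

- If $\theta_i>\eta_i$, then $\theta_i>a$, so $\theta_i\le\alpha|w_i|-\lambda$ and $\alpha|u_i|\ge1$.
- If $\theta_i<\eta_i$, then $\theta_i<b$, so $\theta_i\ge\alpha|w_i|-\lambda$ and $\alpha|u_i|\le1$.

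Comparing term by term,

$$
\alpha^2\sum_i(\theta_i-\eta_i)u_i^2\ \ge\ \sum_i(\theta_i-\eta_i)\ =\ c-\sum_i\eta_i\ \ge\ 0. \qquad ∎
$$

Lemma 2.1 is the easy direction of Fenchel duality for a maximum of quadratics; Jalali et al. (2017) develop the general theory. The sign comparison in Lemma 2.2 is the one familiar from the Neyman–Pearson lemma and the continuous knapsack problem (Dantzig, 1957). The threshold $1/\alpha^2$ coincides with the multiplier in MPS.

### 2.1 The $k$-Support Norm

For $k\in\{1,\dots,d\}$, the unit ball of the $k$-support norm $\|\cdot\|_{(k)}$ is the convex hull of the vectors with at most $k$ nonzero components and Euclidean length at most one. MPS observed that this norm is (1) with $a=0$, $b=1$ and $c=k$, and we recall why in the appendix. Since we allow $a=0$, all our results apply to it directly.

## 3 Computation of the Norm

In this section, we take $\lambda=0$. Then $x=w$ in (6), and Lemmas 2.1 and 2.2 give

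$$
\|w\|_\Theta^2=\sum_i\frac{w_i^2}{\theta_i(\alpha)}
\tag{7}
$$

for every positive solution $\alpha$ of (5). It remains to write this in the form given by MPS.

The norm is unchanged by permutations and sign changes, so we state the formula for $w_1\ge\dots\ge w_d\ge0$, with $w_0=\infty$ and $w_{d+1}=0$. For integers $q,\ell\ge0$ with $q+\ell\le d$, let $w_Q$ consist of the first $q$ components of $w$, $w_L$ of the last $\ell$, and $w_I$ of the others. Let $p=c-qb-\ell a$. Call $(q,\ell)$ *admissible* if $p\ne0$ and $t=\|w_I\|_1/p$ satisfies

$$
w_q\ge bt>w_{q+1},\qquad w_{d-\ell}\ge at>w_{d-\ell+1}.
\tag{8}
$$

When $a=0$, the second condition is replaced by $\ell=0$.

**Theorem 3.1.** *If $c<c_w$, there is exactly one admissible pair, and for this pair*

$$
\|w\|_\Theta^2=\frac1b\|w_Q\|_2^2+\frac1p\|w_I\|_1^2+\frac1a\|w_L\|_2^2,
\tag{9}
$$

*the last term being absent if $a=0$. If $c\ge c_w$, there is no admissible pair, and $\|w\|_\Theta^2=\|w\|_2^2/b$.*

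**Proof.** Attach to each $\alpha>0$ the pair $q=\#\{i:\alpha w_i\ge b\}$, $\ell=\#\{i:\alpha w_i<a\}$. For this pair and some $\varepsilon>0$,

$$
S(\beta)=qb+\ell a+\beta\|w_I\|_1\qquad(\alpha\le\beta<\alpha+\varepsilon).
$$

Conditions (8) say exactly that $t>0$ and that $(q,\ell)$ is attached to $1/t$. So a pair is admissible if and only if it is attached to some $\alpha>0$ with $p=\alpha\|w_I\|_1\ne0$. By the display, this means that $S(\alpha)=c$ and that $S$ has positive slope to the right of $\alpha$. Equivalently, $\alpha$ is the largest solution of $S(\alpha)=c$. A largest solution exists precisely when $c<c_w$, which proves the claims about admissible pairs.

At this solution $\theta=(b,\dots,b,\ \alpha w_I,\ a,\dots,a)$ with $\alpha=p/\|w_I\|_1$, and (7) becomes (9). If $c\ge c_w$, then $\theta_i=b$ on the support of $w$, and (7) gives $\|w\|_2^2/b$. ∎

For the running time we use the breakpoint search of MPS (see also Jacob et al., 2008). We describe it for every $\lambda\ge0$, so that it also serves in Section 4.

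**Theorem 3.2.** *The vector $\theta$ in (6), and hence $\|w\|_\Theta$, can be computed in $\mathcal O(d\log d)$ time.*

**Proof.** If $c\ge c_w$, then $\theta_i=b$ on the support of $w$ and $\theta_i=a$ elsewhere. Otherwise, sort the at most $2d$ numbers $(a+\lambda)/|w_i|$ and $(b+\lambda)/|w_i|$ with $w_i\ne0$. The function $S$ is affine between consecutive numbers. It equals $da\le c$ at the first and $c_w>c$ at the last. Binary search finds neighbours $\alpha',\alpha''$ with $S(\alpha')\le c<S(\alpha'')$, using $\mathcal O(\log d)$ evaluations of $S$ at cost $\mathcal O(d)$ each. Linear interpolation gives $\alpha$, and (4) and (7) take $\mathcal O(d)$ further operations. ∎

Setting $a=0$, $b=1$ and $c=k$, so that $c_w=n$, we recover the formula of Argyriou et al. (2012) in the form stated by MPS.

**Corollary 3.1.** *Let $w_1\ge\dots\ge w_d\ge0$. If $n\le k$, then $\|w\|_{(k)}=\|w\|_2$. Otherwise exactly one $q\in\{0,\dots,k-1\}$ satisfies $w_q\ge\frac1{k-q}\sum_{i>q}w_i>w_{q+1}$, and*

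$$
\|w\|_{(k)}^2=\sum_{i=1}^q w_i^2+\frac1{k-q}\Big(\sum_{i=q+1}^d w_i\Big)^2 .
$$

## 4 Proximity Operator

We now take $\lambda>0$.

**Theorem 4.1.** *Let $w\in\mathbb R^d$, and let $\theta=\theta(\alpha)$ be given by (4) and (5). Then*

$$
\operatorname{prox}_\lambda(w)=\Big(\frac{\theta_1w_1}{\theta_1+\lambda},\dots,\frac{\theta_dw_d}{\theta_d+\lambda}\Big).
$$

**Proof.** The right side is the vector $x$ of (6), and $w=x+\lambda u$. Lemma 2.2 verifies the hypothesis of Lemma 2.1, which gives the claim. ∎

**Theorem 4.2.** *The vector $\operatorname{prox}_\lambda(w)$ can be computed in $\mathcal O(d\log d)$ time.*

**Proof.** Theorem 3.2 provides $\theta$, and the formula above then takes $\mathcal O(d)$ operations. ∎

For the $k$-support norm, the weights are $\theta_i=\min\{1,\max\{0,\alpha|w_i|-\lambda\}\}$, with $\alpha$ chosen so that they sum to $\min\{k,n\}$.

## 5 Spectral Regularization

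In this section, we apply the same two inequalities to matrices $W\in\mathbb R^{d\times m}$, with the inner product $\langle Z,U\rangle=\operatorname{tr}(ZU^\top)$. We take $\Theta$ in $\mathbb R^m$, so that $c\in[ma,mb]$. Let $\mathcal S$ be the set of symmetric $m\times m$ matrices $M$ with $aI\preceq M\preceq bI$ and $\operatorname{tr}M=c$, and define

$$
\|W\|_{\rm cl}^2=\inf\big\{\operatorname{tr}(YMY^\top):\ M\in\mathcal S,\ YM=W\big\}.
$$

For $a>0$ this is $\inf_{M\in\mathcal S}\operatorname{tr}(WM^{-1}W^\top)$, the squared cluster norm. The form above also makes sense for $a=0$.

Write the singular value decomposition as $W=\sum_{i=1}^m\sigma_ie_if_i^\top$, padding $\sigma$ with zeros if $d<m$. Here $f_1,\dots,f_m$ is an orthonormal basis of $\mathbb R^m$, the vectors $e_i$ with $\sigma_i>0$ are orthonormal, and the other $e_i$ are zero.

**Theorem 5.1.** *We have $\|W\|_{\rm cl}=\|\sigma\|_\Theta$. For $\lambda>0$, the proximity operator of $\frac\lambda2\|\cdot\|_{\rm cl}^2$ at $W$ is $\sum_ix_ie_if_i^\top$, where $x=\operatorname{prox}_\lambda(\sigma)$.*

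**Proof.** Fix $\lambda\ge0$ and take $\theta,u,x$ from (6) with $w=\sigma$. If $\sum_i\theta_i<c$, then $\theta_i=b$ wherever $\sigma_i>0$. Since $c\le mb$, we may then raise the other $\theta_i$ within $[a,b]$ until the sum is $c$. This changes neither $x$ nor $\sum_i\theta_iu_i^2$, because $u_i=0$ at those indices. Put

$$
M_0=\sum_i\theta_if_if_i^\top\in\mathcal S,\qquad
U=\sum_iu_ie_if_i^\top,\qquad
X=UM_0=\sum_ix_ie_if_i^\top ,
$$

so that $W=X+\lambda U$. For any $M\in\mathcal S$, the numbers $\eta_i=f_i^\top Mf_i$ lie in $[a,b]$ and sum to $c$. By Lemma 2.2,

$$
\operatorname{tr}(UMU^\top)=\sum_i\eta_iu_i^2\le\sum_i\theta_iu_i^2=\langle X,U\rangle .
$$

If $Z=YM$, expanding $\operatorname{tr}\big((Y-U)M(Y-U)^\top\big)\ge0$ therefore gives the analogue of (2),

$$
\operatorname{tr}(YMY^\top)\ge2\langle Z,U\rangle-\langle X,U\rangle,
$$

with equality for $(Y,M)=(U,M_0)$. Hence $\|X\|_{\rm cl}^2=\langle X,U\rangle=\|x\|_\Theta^2$, and $\|Z\|_{\rm cl}^2-\|X\|_{\rm cl}^2\ge2\langle Z-X,U\rangle$ for all $Z$.

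For $\lambda=0$ we have $X=W$ and $x=\sigma$, which proves the first claim. For $\lambda>0$, the computation (3), with the Frobenius norm in place of $\|\cdot\|_2$, proves the second. ∎

The case $a=0$, $b=1$, $c=k$ is the spectral $k$-support norm. The passage from $M$ to its diagonal entries $\eta_i$ is borrowed from the standard proof of Ky Fan's maximum principle (Fan, 1949).

## 6 Conclusion

We derived the box $\Theta$-norm, the $k$-support norm and the cluster norm, together with the proximity operators of their squares, from one completed square and one comparison of signs. The saving comes from testing the weights $\theta$ against the vector $u_i=w_i/(\theta_i+\lambda)$. This turns each minimization into the same linear inequality. Lemma 2.1 makes no use of the shape of $\Theta$, so the method is available for any parameter set on which that inequality can be checked.

## A Appendix

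We first recall why (1) is a norm and why it includes the $k$-support norm. The theorems above do not depend on these facts, which are Theorems 2.1 and 2.2 of MPS. The argument is standard (see also Bach et al., 2012).

**Proposition A.1.** *For any nonempty bounded convex set $\Theta\subset(0,\infty)^d$, the infimum in (1) is the square of a norm, and the squared dual norm is $\sup_{\theta\in\Theta}\sum_i\theta_iu_i^2$.*

**Proof.** The function $z^2/\eta=\max_u(2zu-\eta u^2)$ is jointly convex in $(z,\eta)$. So $\|\cdot\|_\Theta^2$, a partial infimum over a convex set, is convex. The function $\|\cdot\|_\Theta$ is finite and absolutely homogeneous, and it is positive away from $0$ because $\Theta$ is bounded. Its unit ball is convex, so it is a norm. Exchanging two suprema and using the Cauchy–Schwarz inequality,

$$
\sup_{w\ne0}\frac{\langle u,w\rangle^2}{\|w\|_\Theta^2}
=\sup_{\theta\in\Theta}\ \sup_{w\ne0}\frac{\langle u,w\rangle^2}{\sum_iw_i^2/\theta_i}
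=\sup_{\theta\in\Theta}\sum_i\theta_iu_i^2 . \qquad ∎
$$

If $a=0$, replacing each $\theta_i$ by $(1-\varepsilon)\theta_i+\varepsilon c/d$, with $0<\varepsilon<1$, gives a strictly positive point of $\Theta$. It multiplies the sum in (1) by at most $1/(1-\varepsilon)$. Restricting to strictly positive $\theta$ therefore leaves (1) unchanged, and the proposition applies. For $b=1$ and $c=k$, the dual norm is the Euclidean length of the $k$ largest components of $|u|$. This is also the maximum of $\langle u,\cdot\rangle$ over the unit ball of $\|\cdot\|_{(k)}$, so the two norms agree.

Finally, we explain the two amendments to the 2014 statements.

**Remark A.1.** Theorem 3.1 of MPS is printed with $1/b^2$ and $1/a^2$ where (9) has $1/b$ and $1/a$. This is a misprint. Take $a=\frac14$, $b=\frac12$, $c=\frac98$ and $w=(8,3,1)$. The admissible pair is $(1,1)$, and the printed formula gives $296$. The feasible point $\theta=(\frac12,\frac38,\frac14)$ gives the smaller value $156$, in agreement with (9).

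**Remark A.2.** MPS prescribe $S(\alpha)=c$, which is (5) whenever $c\le c_w$, and in particular whenever $w$ has no zero component. If $c>c_w$, that equation has no solution. An example is $a=\frac12$, $b=1$, $c=\frac74$ and $w=(1,0)$. Likewise, their indices $q,\ell$ do not exist when $c\ge c_w$. Equation (5) and the last sentence of Theorem 3.1 supply these cases.
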